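# A Tight Communication Bound for Two-Party Agnostic Learning at Every VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kane, Livni, Moran, and Yehudayoff (COLT 2019) left open how much communication two parties need to learn a VC class agnostically, when each transmitted bit or input example costs one unit. We answer this question for randomized protocols, jointly in the VC dimension $d$ and the excess error $\varepsilon$. Up to factors polylogarithmic in $d/\varepsilon$, the worst-case cost is
$$\min\{2^{d/2}/\varepsilon,\ d/\varepsilon^2\}.$$
Thus a cost nearly linear in $1/\varepsilon$ is achievable, but only at a price exponential in $d$. Once $d\ge2\log_2(1/\varepsilon)$, exchanging a subsample is nearly optimal, even for two parties with unlimited interaction and improper outputs. The upper bound follows from a protocol whose cost scales with the square root of the dual VC dimension. It uses boosting to stabilize entropy-regularized models of the two samples. The lower bound embeds a gap problem for the $\ell_\infty$ distance into a random class on which improper prediction does not help.

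## 1 Introduction

Alice and Bob each hold part of a labeled sample. They want a common classifier whose error on the whole sample is within $\varepsilon$ of the best error in a known class. We use the model of Kane et al. (2019), which charges one unit for a bit or for an example from the sender's input.

On realizable samples, distributed boosting needs only $O(d\log(1/\varepsilon))$ examples (Balcan et al., 2012; Daumé et al., 2012). On arbitrary samples, exchanging $O(d/\varepsilon^2)$ examples suffices. Kane et al. (2019, Theorems 3 and 4 of the arXiv version) improved this to $\widetilde O_d(\varepsilon^{-2+2/(d+1)})$ and proved a lower bound of $\widetilde\Omega(1/\varepsilon)$. They left the correct dependence open, even for half-planes.

We determine the worst-case randomized cost for all $d$ and $\varepsilon$.

### 1.1 Main Results

*The optimal cost.* Let $R(\mathcal H,\varepsilon)$ be the least cost of a randomized protocol that learns $\mathcal H$ with excess error $\varepsilon$. Its output may lie outside $\mathcal H$. Let $R(d,\varepsilon)$ be the supremum over classes of VC dimension at most $d$. Section 3 gives the full definition. Throughout, $d\ge1$, $0<\varepsilon\le1/4$, and
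$$F(d,\varepsilon)=\min\{2^{d/2}/\varepsilon,\ d/\varepsilon^2\}.$$

**Theorem 1 (Two-party agnostic learning).** There is a universal constant $C$ such that
$$\frac{F(d,\varepsilon)}{C\ln^{C}(d/\varepsilon)}\le R(d,\varepsilon)\le C\,F(d,\varepsilon)\ln^{C}(1/\varepsilon).$$

*A square-root bound in the dual dimension.* The exponential term comes from the dual VC dimension $d^*$, which can be of order $2^d$.

**Theorem 2 (Upper bound).** Every class with VC dimension $d$ and dual VC dimension $d^*$ satisfies
$$R(\mathcal H,\varepsilon)=O\!\left(\frac{\sqrt{d^*+1}}{\varepsilon}\,\bigl(d\ln(1/\varepsilon)\bigr)^{27}\right).$$

Halfspaces have $d^*\le d$, so their cost is $\mathrm{poly}(d,\ln(1/\varepsilon))/\varepsilon$. We have not optimized the powers of the logarithms or of $d$.

*A matching obstruction.*

**Theorem 3 (Lower bound).** For all $d$ and $\varepsilon$, some finite class of VC dimension at most $d$ satisfies
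$$R(\mathcal H,\varepsilon)=\Omega\bigl(F(d,\varepsilon)/\ln^{18}(d/\varepsilon)\bigr).$$

In particular, no general bound of the form $2^{o(d)}\varepsilon^{-2+c}$ holds for any $c>0$. The exponent $1/2$ of $d^*$ in Theorem 2 is also optimal. For $d\ge2\log_2(1/\varepsilon)$, Theorem 3 settles the deterministic and proper versions of the problem as well, because the subsampling protocol can be made deterministic and proper.

### 1.2 Proof Overview

The protocol estimates the errors of many hypotheses at once. These errors are linear in $a-b$, where Alice holds the signed measure $a$ and Bob holds $b$. Importance sampling would be cheap if $a$ and $b$ were close pointwise, but their supports may be disjoint. Each party therefore replaces its measure by an entropy-regularized model that nearly preserves the relevant errors. On a domain of size $N$, the divergence between the two models is at most about $(\ln N)/\varepsilon^2$ times a mean squared value of $a-b$ on hypotheses.

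Boosting reduces this mean square. After $k$ rounds, either the ensemble yields a classifier as good as any in the class, or a small correction to the inputs brings the mean square down to about $\varepsilon^2/k$. The boosting potential does not depend on $N$. Sampling the difference of the models then costs about $(\ln N)/(k\varepsilon^2)$. Balancing the two costs gives $\sqrt{\ln N}/\varepsilon$, and a preliminary reduction makes $\ln N$ about $d^*$.

For the lower bound, Alice and Bob draw examples from nearby product distributions, and a few coordinates have noticeably different means. Three facts force a learner to locate those coordinates:

1. The distributions are so close that an example can be simulated with few bits.
2. Hypercontractivity prevents an improper classifier from profiting from the many small differences.
3. A random subdomain of size $\exp(\widetilde O(2^d))$ preserves both properties and has VC dimension at most $d$.

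## 2 Related Work

*Distributed agnostic learning.* Balcan et al. (2012) and Chen et al. (2016) obtain a constant multiple of the optimal error with communication polylogarithmic in $1/\varepsilon$. Filmus et al. (2022) match the optimal error at a cost proportional to the optimal number of mistakes. They also extend the singleton lower bound of Kane et al. (2019) to randomized protocols. The upper bound of Kane et al. is deterministic and proper. It uses $\varepsilon$-approximations, whose distributed construction was studied by Huang and Yi (2014). Gopalan et al. (2025) improve $1/\varepsilon^2$ to $1/\varepsilon$ for a different task, the estimation of one expectation under a product of two private distributions.

*The dual dimension.* Exponential bounds arising from $d^*$ have recently been replaced by polynomial ones in sample compression (Cai et al., 2026) and robust learning (Montasser, 2026). Theorem 3 rules out such an improvement here. A factor $\sqrt{d^*}$ also occurs in private query release with public data (Bassily et al., 2020).

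*Techniques.* Our models are regularized maximum-entropy estimates (Dudík et al., 2007), with a signed entropy similar to that of Ghai et al. (2020). The boosting stage is a dense-model argument in the style of Impagliazzo (1995) and Reingold et al. (2008). Like the compression scheme of Zhang et al. (2026), it tolerates a small exceptional mass and keeps the entire ensemble, so this stage incurs no dual-dimension cost. The lower bound uses hypercontractivity of product channels (Ahlswede and Gács, 1976) and the sampling method for embeddings into $\ell_1$ (Schechtman, 1987).

## 3 Setting and External Results

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. Its dual VC dimension is the VC dimension of the maps $h\mapsto h(x)$, for $x\in\mathcal X$. The sample $S$ is the concatenation of Alice's and Bob's finite samples. Write $\operatorname{err}_S(g)$ for the fraction of $S$ misclassified by $g$.

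**Definition (Learning protocol).** Each message is one bit or one labeled example from the sender's sample. The parties share random coins. The transcript and the coins determine an output $g:\mathcal X\to\{0,1\}$. On every input, with probability at least $2/3$,
$$\operatorname{err}_S(g)\le\min_{h\in\mathcal H}\operatorname{err}_S(h)+\varepsilon.$$
The cost is the maximum number of messages. Computation is unrestricted.

We assume that both sample sizes are known. Otherwise, exchanging them adds $O(\log|S|)$ bits, as in Kane et al. (2019).

We use Sauer's lemma, the bound $d^*<2^{d+1}$ (Assouad, 1983), and the existence of $\varepsilon$-nets of size $O((d/\varepsilon)\ln(1/\varepsilon))$ and $\varepsilon$-approximations of size $O(d/\varepsilon^2)$. We also use four further results.

**(E1) Empirical Bernstein inequality** (Audibert et al., 2009). Suppose $n$ i.i.d. variables lie in an interval of length $A$ and have empirical variance $\widehat V$. With probability at least $1-3e^{-t}$, their average is within $\sqrt{2\widehat Vt/n}+3At/n$ of its expectation.

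**(E2) Correlated sampling** (Braverman and Rao, 2014). Suppose one party holds a distribution $P$ on a finite set and the other holds $Q$. Using shared coins and $O(\mathrm{KL}(P\|Q)+\ln(2/\delta))$ expected bits, the first party draws a point from $P$, and the second recovers it with probability at least $1-\delta$.

**(E3) Uniform convergence.** Let $f_1,\dots,f_m$ be bounded in absolute value by $A$. For $N$ i.i.d. points, the expected uniform deviation of empirical means over the class $\{(\sum_ic_if_i)_+:\|c\|_1\le1\}$ is $O(A\sqrt{\ln(2m)/N})$. This combines symmetrization, contraction, and Massart's lemma (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

**(E4) The gap problem** (Bar-Yossef et al., 2004). Alice holds $u\in\{0,\dots,T\}^n$ and Bob holds $v\in\{0,\dots,T\}^n$. Distinguishing $\|u-v\|_\infty\le1$ from $\|u-v\|_\infty=T$ with bounded error requires $\Omega(n/T^2)-O(\ln(nT))$ bits. The second term accounts for shared coins (Newman, 1991).

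## 4 The Protocol, Stage by Stage

Sections 4.1–4.3 reduce learning to an estimation task. Sections 4.4–4.6 solve that task. Appendix B contains the remaining proofs.

### 4.1 Reduce to a Finite Problem

Each party sends an $(\varepsilon/4)$-net of its sample for the sets $h\triangle h'$, where $h,h'\in\mathcal H$. Let $V_0\subseteq\mathcal H$ contain a fixed representative of each labeling of the transmitted points, and put $M=|V_0|$. Some member of $V_0$ has excess error at most $\varepsilon/4$.

Identify points that no member of $V_0$ separates. Call the resulting domain $\Omega$, and add unused points if necessary so that $N=|\Omega|\ge3$. Set
$$\Lambda=\ln N,\qquad s=\sqrt\Lambda,\qquad L=\lceil C_0\ln(M\Lambda/\varepsilon)\rceil,$$
where $C_0$ is a sufficiently large universal constant. Sauer's lemma, applied to the class and to its dual, gives
$$L=O(d\ln(1/\varepsilon)),\qquad \Lambda=O((d^*+1)L).\tag{1}$$

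For $c\in\mathbb R^\Omega$, write $c(f)=\sum_xc_xf(x)$, and let $|c|$ be the coordinatewise absolute value. We identify sets with their indicators. Let $a_x$ be Alice's number of positive minus negative examples at $x$, divided by $|S|$. Let $b_x$ be Bob's number of negative minus positive examples, divided by $|S|$. With $\mu=a-b$,
$$\|a\|_1+\|b\|_1\le1,\qquad \operatorname{err}_S(g)=\operatorname{err}_S(0)-\mu(g).$$
Let $h^*$ maximize $\mu$ on $V_0$. It suffices to find a set $g$ with $\mu(g)\ge\mu(h^*)-\varepsilon/2$.

A member of $V_0$ can be named with $L$ bits. A party can name a point in the support of its own vector by sending one example.

### 4.2 Shrink the Class or Outperform It

The protocol has one phase for each $\gamma=1,1/2,1/4,\dots$ with $\gamma>\varepsilon/2$. A phase starts with a common set $V\subseteq V_0$ such that
$$h^*\in V,\qquad \mu(h)\ge\mu(h^*)-\gamma\quad(h\in V).\tag{2}$$
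Initially $V=V_0$.

Alice names some $h_0\in V$. For this phase, multiply $a$ and $b$ pointwise by $1-2h_0$, keep their names, and put $\nu=a-b$. Let $\mathcal R=\{h\triangle h_0:h\in V\}$. Then
$$\nu(h\triangle h_0)=\mu(h)-\mu(h_0)\in[-\gamma,\gamma].$$

Suppose the parties know a function $f$ and an average $\bar f$ of members of $\mathcal R$ with $|f|\le\bar f$. To *check $f$ against $\bar f$*, they estimate $\nu(w)$ within $\gamma/2$ for both functions $w=(\bar f\pm f)/2$. This takes $O(L)$ bits, and both functions have values in $[0,1]$.

If an estimate is at least $3\gamma/2$, the protocol *halts* with the fractional predictor $g=h_0+(1-2h_0)w$. This predictor satisfies $\mu(g)=\mu(h_0)+\nu(w)\ge\mu(h^*)$. Otherwise $\nu(w)\le2\gamma$ for both signs. Since $\nu(\bar f)\ge-\gamma$, a check that does not halt certifies
$$|\nu(f)|\le5\gamma.\tag{3}$$

### 4.3 Split the Domain by Density

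A phase estimates $\nu(R)$ for all $R\in\mathcal R$, in several passes. At the start of a pass, let $U$ be the family of sets that have no estimate yet, and let $\bar u$ be their average.

Alice names $\lceil16s/\gamma\rceil$ members of $U$, with repetitions allowed, whose average $u$ satisfies $\bar u\le\max\{2u,s\gamma\}$ everywhere. Such a list exists: by a Chernoff bound, a random list fails at each of the $N$ points with probability at most $e^{-2\Lambda}$.

For each $p\in\{1,1/2,1/4,\dots\}$ with $p\ge s\gamma$, define the *layer*
$$D_p=\{x:p/2<u(x)\le p\}.$$
The remaining points form the *tail*. We have $\bar u\le2p$ on $D_p$ and $\bar u\le2s\gamma$ on the tail.

**Proposition 4 (Refining estimates).** Let $D=D_p$ and $\beta\in[\gamma,1]$. Let $W\subseteq U$ be a nonempty common family with $|\nu(R\cap D)|\le16\beta$ for all $R\in W$. There is a subprotocol of cost $O(L^{23}s/\gamma)$ that, with probability $1-O(L^{-5})$, either halts in a check or gives both parties

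- the same family $W'\subseteq W$, with $|W\setminus W'|\le|U|/L^3$, and
- the same estimates of $\nu(R\cap D)$ for $R\in W'$, each with error at most $\beta/L^2$.

The conclusion also holds when $D$ is the tail, $W=U$, and $\beta=\gamma$, with no assumption on $\nu(R\cap D)$.

The next three subsections describe this subprotocol for a layer.

### 4.4 Replace Each Input by a Stable Model

Let $\mathcal T$ be the list of *tests* $\pm1_{R\cap D}$, for $R\in W$. Define
$$\lambda=L^4/\beta,\qquad \psi(y)=\operatorname{sgn}(y)\ln(1+N^2|y|),\qquad \phi(y)=\int_0^y\psi.$$
For $\|v\|_1\le2$, the *model* of $v$ is the vector $z\in\mathbb R^\Omega$ minimizing
$$\frac1\Lambda\sum_x\phi(z_x)+\ln\sum_{t\in\mathcal T}e^{\lambda(v-z)(t)}.\tag{4}$$
Its *test distribution* is $q(t)\propto e^{\lambda(v-z)(t)}$. We compare two models through
$$G(z,z')=\sum_x(z_x-z'_x)\bigl(\psi(z_x)-\psi(z'_x)\bigr).$$

**Proposition 5 (Accuracy and stability).** The model exists, is unique, and satisfies $\|z\|_1\le L-1$ and $|(v-z)(t)|\le\beta/L^3$ for every test. If $v'$ has model $z'$ and test distribution $q'$, then
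$$G(z,z')\le\Lambda\lambda^2\,\mathbb E_{t\sim(q+q')/2}\bigl[(v-v')(t)^2\bigr].\tag{5}$$

### 4.5 Reduce the Residual by Boosting

To make the right side of (5) small, the parties correct their inputs. Put $\theta=\operatorname{arsinh}(1/\beta)$. They maintain a common function $\xi:\Omega\to[-\theta,\theta]$, which vanishes outside $D$ and starts at zero. It determines
$$\kappa_A=\beta|a|\sinh\xi,\qquad \kappa_B=\beta|b|\sinh\xi,\qquad v=a-\kappa_A,\qquad v'=b+\kappa_B.$$
Alice computes the model $z$ and test distribution $q$ of $v$. Bob computes $z'$ and $q'$ from $v'$. Write $\kappa=\kappa_A+\kappa_B$, and call $r=v-v'=\nu-\kappa$ the *residual*.

Let $k=\lceil L^{14}s/\gamma\rceil$. One round has the following steps.

1. Suppose some $R\in U$ has $|\kappa_A|(R)>20\beta$ or $|\kappa_B|(R)>20\beta$. A party that sees such a set names it. The parties check $\operatorname{sgn}(\xi)1_R$ against $1_R$ and put $f=-\frac14\operatorname{sgn}(\xi)1_R$.
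2. Otherwise the round is *regular*. A fair coin selects a party, who draws a test $t$ from its own test distribution and names it. The parties compute a number $\tilde r$ within $\beta/k$ of $r(t)$ and put $f=\tilde r\,t/(82\beta)$.
3. In either case, they replace $\xi$ by $\xi+f$, clipped to $[-\theta,\theta]$. They then check $p\xi/(2\theta)$ against $u$.

The parties draw $I$ uniformly from $\{1,\dots,k\}$ and keep the state at the start of round $I$.

**Proposition 6 (Close models).** This stage costs $O(kL)$. With probability $1-O(L^{-5})$, either it halts or its final state satisfies
$$G(z,z')\le s\gamma/p\le1,\qquad |\kappa_A|(R),\ |\kappa_B|(R)\le20\beta\quad(R\in U).$$

### 4.6 Sample the Difference and Count the Cost

By Proposition 5, every $R\in W$ satisfies
$$\bigl|\nu(R\cap D)-(z-z')(R\cap D)-\kappa_A(R)-\kappa_B(R)\bigr|\le2\beta/L^3.\tag{6}$$
The parties estimate the three subtracted terms by importance sampling. The corrections are supported on their own examples. The models may have other points in their supports, but Proposition 6 lets the parties share those points cheaply through (E2).

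Averaged over $R\in U$, the variance of the model term is $O(LpG)=O(Ls\gamma)$. Up to powers of $L$, about $s/\gamma$ draws therefore suffice, which matches the number of boosting rounds. Summing over the phases gives Theorem 2.

## 5 An Unavoidable Exponential Dependence on the Dimension

Notation in this section and in Appendix C is independent of Section 4. Put $\ell=\lceil\ln(d/\varepsilon)\rceil$, and assume that $\ell$ exceeds a sufficiently large universal constant. Fix an integer $T$ with
$$\ell^5\le T\le1/(\ell^3\varepsilon).$$
Appendix C.4 treats the remaining parameter ranges. Define
$$\eta=\ell^2\varepsilon,\qquad p=T\eta\le1/\ell,\qquad K_0=\frac{T^2}{p\ell^5},\qquad M=\lfloor T^2K_0\rfloor,\qquad d_0=\lceil2\log_2T\rceil.$$
Then $K_0=T/(\ell^7\varepsilon)\ge\ell^5$.

For $a\in\mathbb Z_{2T}^M$, let $P_a$ be the product distribution on $\{0,1\}^M$ with coordinate means
$$\mu(a_j)=p+2\eta\cos(\pi a_j/T).$$
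Alice's positive examples will come from $P_a$. Bob's negative examples will come from $P_b$, and he will have $1+1/T$ times as many. For a signed measure $Q$, write $\|Q\|_+=\max_EQ(E)$.

*Small differences cannot be exploited.* Suppose $a$ and $b$ differ by at most one in every coordinate. Then limited information about the signs of these differences does not suffice to beat the zero classifier.

**Proposition 7 (Mixtures of nearby distributions).** Fix $b\in\mathbb Z_{2T}^M$ and $\Delta\in\{0,1\}^M$. Let $\mathcal A\subseteq\{\pm1\}^M$ have density $e^{-K}$. Let $\bar P$ be the average of $P_{b+\sigma\Delta}$ over $\sigma\in\mathcal A$, where $\sigma\Delta$ is the coordinatewise product. Then
$$\|\bar P-(1+1/T)P_b\|_+\le\Gamma(K):=\varepsilon+\frac{K}{TK_0}\mathbf 1\{K>K_0\}.$$

*A small domain suffices.* On the full cube, the coordinate functions have VC dimension $\lfloor\log_2M\rfloor$, which is too large. We pass to a random subdomain. Put $\zeta=e^{-\ell^3}$.

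**Proposition 8 (Domain reduction).** There are points $x^1,\dots,x^N\in\{0,1\}^M$ with $\ln N\le T^2$, and distributions $\widetilde P_a$ on $[N]$, with the following properties. Write $h_j(\omega)=x^\omega_j$.

1. The class $\{0,h_1,\dots,h_M\}$ has VC dimension less than $d_0$.
2. $|\widetilde P_a(h_j)-\mu(a_j)|\le\zeta$ for all $a$ and $j$.
3. $\|\sum_ac_a\widetilde P_a\|_+\le\|\sum_ac_aP_a\|_++\zeta\|c\|_1$ for all real coefficients $c$.

*The hard class.* For an integer $1\le r\le d$, take $B=r\ell$ disjoint copies of $[N]$, called *blocks*. A member of $\mathcal H_r$ equals some $h_j$ on each of at most $r$ blocks, and is zero on the others. The index $j$ may vary between blocks.

This class has VC dimension at most $Bd_0$. When $r=1$, the all-ones pattern forces a shattered set into one block, so the dimension is at most $d_0$.

**Proposition 9 (Reduction from the gap problem).** If $r=1$ or $p\ge1/(2\ell)$, then
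$$R(\mathcal H_r,\varepsilon)\ge\frac{rK_0}{\ell^5}=\frac{rT}{\varepsilon\ell^{12}}.$$

Taking $r=1$ and $T\approx2^{d/2}$ gives the first term of $F(d,\varepsilon)$. Taking the largest admissible $T$ and $r\approx d/\ell^3$ gives the second.

## 6 Extension to Absolute Loss

**Corollary 10.** Every class of $[0,1]$-valued functions with pseudo-dimension at most $d$ can be learned from labels in $[0,1]$, to excess empirical absolute loss $\varepsilon$, at cost $F(d,\varepsilon)\operatorname{polylog}(1/\varepsilon)$.

*Proof.* Put $J=\lceil4/\varepsilon\rceil$. Replace each $(x,y)$ by the examples $((x,j),\mathbf 1\{y\ge j/J\})$ for $j\in[J]$. Each new example can be sent as an original example and $O(\ln J)$ bits. The thresholded class has VC dimension at most $d$, and the binary error of a thresholded function exceeds its absolute loss by at most $1/J$. Learn a classifier $g$ with excess error $\varepsilon/2$, and output $x\mapsto J^{-1}\sum_jg(x,j)$. By the triangle inequality, its absolute loss exceeds the binary error of $g$ by at most $1/J$. ∎

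## 7 Conclusion

Up to polylogarithmic factors, each additional VC dimension multiplies the worst-case cost of two-party agnostic learning by $\sqrt2$, until that cost reaches the cost of subsampling. The dual dimension is the source of this growth, and classes with small dual dimension avoid it.

The lower bound applies equally to deterministic protocols, proper protocols, and more than two parties. The protocol of Theorem 2 uses shared randomness, improper outputs, and the comparison of exactly two models. We do not determine the cost of those other settings when $d<2\log_2(1/\varepsilon)$, and we make no claim of computational efficiency.

## A Guide to the Proofs

The upper and lower bounds have independent proofs.

| Result | Inputs | Location |
|---|---|---|
| Proposition 5 | First-order optimality | B.1 |
| Proposition 6 | Proposition 5 and (3) | B.2 |
| Proposition 4 | Propositions 5 and 6, (E1), (E2) | B.3 |
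| Theorem 2 | Proposition 4 | B.4 |
| Proposition 7 | A two-point inequality | C.1 |
| Proposition 8 | (E3) | C.2 |
| Proposition 9 | Propositions 7 and 8, (E4) | C.3 |
| Theorems 3 and 1 | Proposition 9 and Theorem 2 | C.4 |

## B Proofs for the Protocol

### B.1 Proof of Proposition 5

The objective (4) is differentiable, strictly convex, and coercive, so it has a unique minimizer. Both of its terms are nonnegative, because the tests are closed under negation.

Since $|v_x|\le2$ and $N\ge3$, we have $\phi(v_x)\le3\Lambda|v_x|$. The value at $z=v$ is therefore at most $6+\ln(2M)\le L/2$. Hence each term is at most $L/2$ at the minimizer.

The second term gives $\lambda|(v-z)(t)|\le L/2$, which proves accuracy. Since $\psi(y)\ge\Lambda$ for $y\ge1/N$, we have $\phi(y)\ge\Lambda(|y|-1/N)$. The first term then gives $\|z\|_1\le1+L/2\le L-1$.

For stability, put $r=v-v'$ and $Q=(q+q')/2$. The first-order condition is $\psi(z)=\Lambda\lambda\sum_tq(t)\,t$, and likewise for $z'$. Thus
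$$G(z,z')/\Lambda=\lambda\sum_t(q(t)-q'(t))\,(z-z')(t).$$
Also, $\ln(q(t)/q'(t))$ equals $\lambda r(t)-\lambda(z-z')(t)$ plus a constant independent of $t$. Put $J=\sum_t(q(t)-q'(t))\ln(q(t)/q'(t))$. Then
$$\frac{G(z,z')}{\Lambda}+J=\lambda\sum_t(q(t)-q'(t))\,r(t)\le\sum_t\frac{(q(t)-q'(t))^2}{Q(t)}+\frac{\lambda^2}4\,\mathbb E_Q\,r(t)^2.$$
The inequality $(x-y)\ln(x/y)\ge2(x-y)^2/(x+y)$ shows that the last sum is at most $J$. Cancelling $J$ proves (5). ∎

### B.2 Proof of Proposition 6

Each round costs $O(L)$ bits. The choice of $\theta$ gives $|\kappa_A|\le|a|$ and $|\kappa_B|\le|b|$, so Proposition 5 always applies. The check in step 3 is legal because $|p\xi/(2\theta)|\le p/2<u$ on $D$.

*The potential.* Put $P=|a|+|b|$ and
$$\Psi(\xi)=\nu(\xi)-\beta P(\cosh\xi-1).$$
Initially $\Psi=0$. After a round that does not halt, (3) gives
$$\Psi(\xi)\le\nu(\xi)\le10\theta\gamma/p\le L\beta/p.\tag{7}$$

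Clipping cannot decrease $\Psi$. Indeed, its derivative in coordinate $x$ is $\nu_x-\beta P_x\sinh\xi_x$. Since $|\nu|\le P$, this derivative is nonpositive above $\theta$ and nonnegative below $-\theta$.

For $|f|\le1$, we have $\cosh(\xi+f)\le\cosh\xi+f\sinh\xi+f^2\cosh\xi$. Also $\cosh\xi\le|\sinh\xi|+1$. An update therefore increases $\Psi$ by at least
$$r(f)-(|\kappa|+\beta P)(f^2).\tag{8}$$

*Progress in one round.* In step 1, we have $|\kappa|(R)>20\beta$. If its check does not halt, (8) is at least
$$\tfrac14\bigl(|\kappa|(R)-5\beta\bigr)-\tfrac1{16}\bigl(|\kappa|(R)+\beta\bigr)\ge\beta.$$
In a regular round, $|\kappa|(R)\le40\beta$ for all $R\in U$. Thus $|r(t)|\le56\beta$ and $|f|\le1$. Now (8) is at least
$$\frac{2\tilde r\,r(t)-\tilde r^2}{164\beta}\ge\frac{r(t)^2-(\beta/k)^2}{164\beta}.$$

*A random round is good.* Consider running all $k$ rounds. Set $X_i=r(t)^2$ if round $i$ is regular and $X_i=\beta^2$ if it is not. Set $X_i=0$ if the protocol has halted before round $i$. The round in which it halts contributes at most $(56\beta)^2$. The progress bounds and (7) therefore give, in every execution,
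$$\sum_{i\le k}X_i=O(L\beta^2/p).$$

Let $Y_i$ be the expectation of $X_i$ given the history before round $i$. Then $\mathbb EY_I=O(L^{-13}\beta^2\gamma/(ps))$. By Markov's inequality, with probability $1-O(L^{-5})$,
$$Y_I\le L^{-8}\beta^2\gamma/(ps)<\beta^2.$$
On this event, either the protocol has already halted or round $I$ is regular. In the second case the bounds on the corrections hold, and $Y_I$ is the expectation in (5). Hence $G(z,z')\le\Lambda\lambda^2Y_I\le s\gamma/p$. ∎

### B.3 Proof of Proposition 4

The following lemma turns a bound on the average variance into estimates that both parties know to be accurate. Put $n=\lceil L^{17}s/\gamma\rceil$.

**Lemma 11.** Suppose both parties know $n$ i.i.d. copies of a pair $(x,w)\in\Omega\times[-3L,3L]$ with $\mathbb E[w^2\bar u(x)]\le5Ls\beta$. With probability $1-O(L^{-5})$, they obtain a common family that omits at most $|U|/L^4$ members of $U$, together with estimates of $\mathbb E[w1_R(x)]$ for its members with error $O(\beta/L^3)$.

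*Proof.* Keep $R$ if the empirical mean of $w^21_R(x)$ is at most $5L^{10}s\beta$. By Markov's inequality, the expected fraction discarded is at most $L^{-9}$. It therefore exceeds $L^{-4}$ with probability at most $L^{-5}$.

Use empirical means as the estimates. Apply (E1) with $t=L$ to every $R\in U$. Except with probability $3Me^{-L}\le L^{-5}$, every kept set has error at most
$$\sqrt{10L^{11}s\beta/n}+18L^2/n=O(\beta/L^3).\qquad∎$$

Below, the weight $w$ is a function of $x$, and the parties compute it deterministically within $e^{-L}$. This rounding preserves independence. It changes the means and second moments by less than $\gamma/L^3$, which the bounds absorb.

*A vector supported on a party's examples.* Suppose Alice holds $c$ with $|c|\le|a|$. If $c=0$, she says so. Otherwise she draws $x$ from $|c|/\|c\|_1$, names it by an example, and sends $w=\operatorname{sgn}(c_x)\|c\|_1$. Then
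$$\mathbb E[w1_R(x)]=c(R),\qquad \mathbb E[w^2\bar u(x)]\le|c|(\bar u).$$
The $n$ draws cost $O(nL)$. Bob can do the same.

For the tail $D$, apply Lemma 11 to $a1_D$ and $b1_D$. Both satisfy $|c|(\bar u)\le2s\gamma$, so the tail case follows.

For a layer, run Section 4.5. Assume that it does not halt and that the conclusion of Proposition 6 holds. Apply Lemma 11 to $\kappa_A$ and $\kappa_B$, which satisfy $|c|(\bar u)\le20\beta$.

*The difference of the models.* Put $\pi=|z|+1/N$ and $\pi'=|z'|+1/N$. Their total masses lie in $[1,L]$. Let $P_A$ and $P_B$ be their normalizations, and let $\bar\pi=(P_A+P_B)/2$. Then $\bar\pi\ge(\pi+\pi')/(2L)$. Draw $x\sim\bar\pi$ and set
$$w=1_D(x)\,(z_x-z'_x)/\bar\pi_x.$$
Thus $|w|\le2L$ and $\mathbb E[w1_R(x)]=(z-z')(R\cap D)$. Since $\psi'(y)=1/(|y|+N^{-2})$,
$$\mathbb E[w^2\bar u(x)]\le4Lp\sum_x\frac{(z_x-z'_x)^2}{\pi_x+\pi'_x}\le4Lp\,G(z,z')\le4Ls\gamma.$$
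So Lemma 11 applies once the draws have been shared.

*Sharing the draws.* Pointwise, $|\pi-\pi'|\le|z-z'|$ and $|\ln(\pi/\pi')|\le|\psi(z)-\psi(z')|$. Moreover,
$$\pi\ln(\pi/\pi')\le(\pi-\pi')\ln(\pi/\pi')+\pi.$$
It follows that
$$\mathrm{KL}(P_A\|P_B)\le\ln L+G(z,z')+1=O(L),$$
and the same bound holds in the other direction.

For each draw, a fair coin selects the drawing party, and the parties use (E2) with $\delta=1/(nL^5)$. The expected total cost is $O(nL)$. They abandon the attempt if this cost exceeds $nL^6$. The total failure probability is $O(L^{-5})$.

To compute $w$, Alice sends $\ln P_A(x)\in[-\Lambda-\ln L,0]$ and $z_x/P_A(x)\in[-L,L]$, each within $e^{-2L}$. Bob sends the corresponding numbers. This takes $O(L)$ bits per draw.

Let $W'$ consist of the members of $W$ kept in all three applications of Lemma 11. At most $3|U|/L^4\le|U|/L^3$ sets are lost. By (6), the combined error is $O(\beta/L^3)\le\beta/L^2$. The cost is $O(kL+nL^6)=O(L^{23}s/\gamma)$. ∎

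### B.4 Proof of Theorem 2

Assume first that every call to Proposition 4 succeeds and that no check halts.

*One layer.* Start with $W=U$ and apply Proposition 4 for $\beta=1,1/2,\dots,\gamma$. Its hypothesis holds at $\beta=1$. After each call, Alice names a set $R\in W'$ whose estimate has the largest absolute value, and the parties check $1_{R\cap D}$ against $1_R$. By (3), every $R'\in W'$ then satisfies
$$|\nu(R'\cap D)|\le5\gamma+2\beta/L^2\le16(\beta/2).$$
So $W'$ is a valid input for the next call. The last call has error at most $\gamma/L^2$.

*One pass.* Treat every layer and the tail. There are at most $L$ regions and at most $L^2$ calls. At least half of $U$ survives all of these calls. For each surviving set, the sum of its regional estimates is within $\gamma/L\le\gamma/8$ of $\nu(R)$.

*One phase.* After at most $\log_2M+1\le L$ passes, every set in $\mathcal R$ has an estimate. Keep the hypotheses whose estimates are within $\gamma/4$ of the largest. They satisfy (2) with $\gamma/2$ in place of $\gamma$. After the last phase, Alice names any remaining hypothesis. Its value is at least $\mu(h^*)-\varepsilon/2$.

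*Halting.* Suppose instead that a check returns $g:\Omega\to[0,1]$ with $\mu(g)\ge\mu(h^*)$. Put $J=\lceil4/\varepsilon\rceil$. The average of the sets $\{g\ge j/J\}$, for $j\in[J]$, is uniformly within $1/J$ of $g$. The parties evaluate $\mu$ on each of these sets within $\varepsilon/8$ and output the best. This costs $O(L/\varepsilon)$ and loses at most $\varepsilon/2$.

*Probability and cost.* There are at most $L^4$ calls in total, so all of them succeed with probability $1-O(1/L)\ge2/3$. A phase costs $O(L^{26}s/\gamma)$. The total cost, including the initial nets, is $O(L^{26}s/\varepsilon)$. We let the parties alternate and cut the protocol off at this budget, so it remains well defined after a failure.

The hypothesis $h_0$, the list defining $u$, and all sets and step sizes used in checks and updates are sent explicitly. The output is therefore determined by the transcript and the coins. Substituting (1) completes the proof. ∎

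## C Proofs of the Lower Bound

### C.1 Proof of Proposition 7

Put
$$K'=\max\{K,K_0\},\qquad \kappa=\frac{\sqrt{K'/K_0}}{T\ell^2},\qquad q=K'/\kappa.$$
If $\kappa>1$, then $\Gamma(K)\ge1$ and there is nothing to prove. Assume $\kappa\le1$. Then $q\ge2$, and the definition of $K_0$ gives $q=\kappa T^4/(p\ell)$.

For $g\ge0$, let $(\mathsf Tg)(\sigma)=\mathbb E_{P_{b+\sigma\Delta}}g$. We claim that
$$\|\mathsf Tg\|_q\le e^\kappa\|g\|_{1+\kappa},\tag{9}$$
where the first norm is under uniform signs and the second is under $P_b$.

*One coordinate.* Put $t=\mu(b_j)\in[p/2,2p]$. The cosine addition formula gives $\mu(b_j+\sigma\Delta_j)=t+\delta'+\sigma\delta$, where
$$|\delta|\le7p/T^2,\qquad|\delta'|\le10p/T^3.$$
Normalize $g:\{0,1\}\to[0,\infty)$ to have mean one under the Bernoulli distribution with mean $t$, and put $y=g(1)-g(0)$. Then $0\le\mathsf Tg(\sigma)=1+(\delta'+\sigma\delta)y$. Using $1+x\le e^x$ and $\ln\cosh x\le\min\{|x|,x^2/2\}$, we get
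$$\ln\|\mathsf Tg\|_q\le|\delta'y|+\min\{|\delta y|,\ q\delta^2y^2/2\}.\tag{10}$$

Jensen's inequality gives $\ln\|g\|_{1+\kappa}\ge\frac\kappa2\,\mathbb E[g\ln g]$. Also $x\ln x-x+1\ge(\sqrt x-1)^2$, and $g(1)-1=(1-t)y$. Hence, for a universal constant $c>0$,
$$\ln\|g\|_{1+\kappa}\ge\frac{\kappa t}2\bigl(\sqrt{g(1)}-1\bigr)^2\ge c\kappa p\min\{y^2,|y|\}.\tag{11}$$

If $|y|\ge1$, the right side of (10) is at most $17p|y|/T^2\le c\kappa p|y|$. If $|y|<1$, we use
$$\frac{q\delta^2}2\le\frac{25\kappa p}{\ell}\le\frac{c\kappa p}2,\qquad |\delta'y|\le\frac{c\kappa p}2y^2+\frac{\delta'^2}{2c\kappa p}.$$
The last term is at most $\kappa/M$, because
$$\frac{M\delta'^2}{2c\kappa p}\le\frac{50}{c\kappa T^2\ell^5}\le\frac{50\kappa}{c\ell}\le\kappa.$$
In both cases, (10) and (11) give $\|\mathsf Tg\|_q\le e^{\kappa/M}\|g\|_{1+\kappa}$.

Apply this inequality to one coordinate at a time. Minkowski's integral inequality permits exchanging the norms, since $q\ge1+\kappa$. This proves (9).

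*Conditioning on $\mathcal A$.* For any event $E$, Hölder's inequality and (9) give
$$\bar P(E)\le e^{K'/q}\|\mathsf T1_E\|_q\le e^{2\kappa}w,\qquad w=P_b(E)^{1/(1+\kappa)}.$$

Suppose $K\le K_0$, so that $\kappa=1/(T\ell^2)$. If $w\le\varepsilon/2$, then $\bar P(E)\le\varepsilon$. Otherwise, since $w=w^{-\kappa}P_b(E)$,
$$\bar P(E)\le e^{2\kappa}(2/\varepsilon)^\kappa P_b(E)\le(1+1/T)P_b(E).$$

Suppose $K>K_0$. The derivative of $w$ with respect to $\kappa$ is $w\ln(1/w)/(1+\kappa)\le1$, so $w\le P_b(E)+\kappa$. Since $e^{2\kappa}\le1+7\kappa$, we obtain
$$\bar P(E)-P_b(E)\le8\kappa\le K/(TK_0).\qquad∎$$

### C.2 Proof of Proposition 8

Let $P_*$ be the product distribution with all means equal to $p$, and put $w_a=P_a/P_*$. Then
$$\mathbb E_{P_*}w_a^2\le\Bigl(1+\frac{4\eta^2}{p(1-p)}\Bigr)^M\le A:=e^{8T^2/\ell^5}.$$
Let $\bar w_a=\min\{w_a,4A/\zeta\}$. The second-moment bound gives $\mathbb E_{P_*}|w_a-\bar w_a|\le\zeta/4$.

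*Preserving the distributions.* Draw $x^1,\dots,x^N$ independently from $P_*$. Apply (E3) to the $(M+1)(2T)^M$ nonnegative functions $\bar w_a(x)$ and $\bar w_a(x)x_j$. We can choose $N=A^2\zeta^{-4}e^{O(\ell)}$ so that the uniform deviation is at most $\zeta/4$ with probability at least $3/4$. For this choice,
$$\ln N=O(T^2/\ell^5+\ell^3)\le T^2.$$

On this event, the measure $\omega\mapsto\bar w_a(x^\omega)/N$ has total mass within $\zeta/2$ of one. Let $\widetilde P_a$ be its normalization. Truncation, sampling, and normalization contribute errors of at most $\zeta/4$, $\zeta/4$, and $\zeta/2$. This proves properties 2 and 3.

*Bounding the VC dimension.* Fix $d_0$ indices in $[N]$. A given $h_j$ equals one on at least half of them with probability at most $(4p)^{d_0/2}$. These events are independent for different $j$. Shattering requires at least $2^{d_0-1}$ such coordinates, so its probability is at most
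$$\bigl(M(4p)^{d_0/2}\bigr)^{2^{d_0-1}}.$$
Since $Mp\le T^4\le4^{d_0}$ and $p\le1/\ell$, the base is at most $4^{d_0+1}(4/\ell)^{d_0/2-1}\le e^{-1}$.

By a union bound, some set of $d_0$ indices is shattered with probability at most $\exp(d_0\ln N-T^2/2)$. This is less than $1/4$, because $d_0=O(\ell)$ and $T\ge\ell^5$. Hence some draw has all three properties. ∎

### C.3 Proof of Proposition 9

Suppose a learner for $\mathcal H_r$ has cost $k\le rK_0/\ell^5$. We use it to contradict (E4) with $n=\lfloor BM/4\rfloor$.

Call $|u_j-v_j|$ the *gap* of coordinate $j$, and call a coordinate of gap $T$ a *spike*. Until the last step, assume that the input has exactly one spike and that all other gaps are at most one. We will find the spike.

The numbers $B$, $M$, $T$, $k$, $\ln N$, and $1/\varepsilon$ are all $e^{O(\ell)}$. Call a probability *negligible* if it is $e^{-\Omega(\ell^2)}$. Events of negligible probability do not affect the expectation bounds below.

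*Step 1: construct the samples.* Append $r-1$ coordinates with values $(T,0)$ and $n$ coordinates with values $(1,0)$. Then append coordinates $(0,0)$ until there are $BM$ in total. There are now $r$ spikes, and each of the gaps $0$ and $1$ occurs at least $n$ times.

Using shared coins, permute the coordinates uniformly and divide them into $B$ groups of size $M$, one for each block. With independent uniform shifts $\rho_j\in\mathbb Z_{2T}$ and signs $\tau_j$, set
$$a_j=\rho_j+\tau_ju_j,\qquad b_j=\rho_j+\tau_jv_j.$$
Given the permutation, $b$ is uniform and $a=b+\sigma\Delta$. Here $\Delta$ is the vector of gaps, and $\sigma$ is a uniform sign vector independent of $b$. Write $a^i$ and $b^i$ for the parts belonging to block $i$, and $n_i$ for the number of spikes there.

In block $i$, Alice draws $m$ points from $\widetilde P_{a^i}$ and labels them $1$. Bob draws $(1+1/T)m$ points from $\widetilde P_{b^i}$ and labels them $0$. Define the *advantage* of $g$ on block $i$ by
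$$A_i(g)=\widetilde P_{a^i}(g)-(1+1/T)\widetilde P_{b^i}(g),$$
where $g$ is restricted to that block. Let $\widehat A_i(g)$ be its empirical version. Then
$$\operatorname{err}_S(0)-\operatorname{err}_S(g)=\frac{\sum_i\widehat A_i(g)}{B(2+1/T)}.\tag{12}$$

Run the learner with fresh coins, and call its output $\hat g$. For fixed coins, it has at most $(2BN+2)^k$ possible outputs. By Hoeffding's inequality, we can choose a multiple $m=e^{O(\ell)}$ of $T$ such that, except with negligible probability,
$$|\widehat A_i(\hat g)-A_i(\hat g)|\le\varepsilon\quad\text{for all }i.\tag{13}$$

*Step 2: replace examples by bits.* The probability that some block has at least $T^2$ spikes is at most $B(r/B)^{T^2}$, which is negligible. Otherwise every block satisfies
$$\sum_x\frac{P_{a^i}(x)^2}{P_{b^i}(x)}\le\exp\bigl(O(Mp/T^4+n_ip/T^2)\bigr)\le3.$$
Put $W=\lceil e^{\ell^2}\rceil$. Markov's inequality gives $\|P_{a^i}-WP_{b^i}\|_+\le3/W$. By Proposition 8, $\|\widetilde P_{a^i}-W\widetilde P_{b^i}\|_+\le4/W$. Therefore
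$$\widetilde P_{a^i}\{\omega:\widetilde P_{a^i}(\omega)>2W\widetilde P_{b^i}(\omega)\}\le8/W.$$

Implement each draw with its own shared stream of independent uniform pairs $(\omega,y)\in[N]\times[0,1]$. For one of her draws, Alice accepts the first pair with $y\le\widetilde P_{a^i}(\omega)$. Bob lists those of the first $NW$ pairs that satisfy $y\le2W\widetilde P_{b^i}(\omega)$. His list has expected size at most $2W^2$. It misses Alice's point with probability at most $8/W+e^{-W}$.

There are only $e^{O(\ell)}$ draws. Except with negligible probability, Bob's combined list has size at most $W^3$ and contains Alice's entire sample. A shared random hash with $O(\ell^2)$ bits is injective on this list, again except with negligible probability. The same holds with the roles reversed. The parties can thus simulate the learner with $O(k\ell^2)$ bits, by sending hashes in place of examples.

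*Step 3: the learner gains an advantage.* A given spike $j$ has $\cos(\pi a_j/T)\ge1/2$ with probability at least $1/4$. In that case $\mu(a_j)\ge p+\eta$ and $\mu(b_j)\le p-\eta$. Since $p/T=\eta$, its coordinate function has advantage at least $\eta-3\zeta$. Independently, the spike is alone in its block with probability at least $1-1/\ell$.

The spikes with both properties define a member of $\mathcal H_r$. Its expected total empirical advantage is at least $r(\eta-3\zeta)/5$. On every sample, the learner succeeds with probability at least $2/3$. By (12) and the identity $B\varepsilon=r\eta/\ell$,
$$\mathbb E\sum_i\widehat A_i(\hat g)_+\ge\frac23\cdot\frac{r(\eta-3\zeta)}5-3B\varepsilon\ge\frac{r\eta}8.\tag{14}$$

*Step 4: the advantage comes from the spikes.* Put $Z_i=(\widehat A_i(\hat g)-4\eta n_i)_+$. We show that
$$\mathbb E\sum_iZ_i=O(r\eta/\ell).\tag{15}$$

Let $\bar a$ agree with $b$ at the spikes and with $a$ elsewhere. Changing one spike changes the product distribution by at most $4\eta$ in total variation. By Proposition 8, every classifier $g$ satisfies
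$$\widetilde P_{a^i}(g)\le\widetilde P_{\bar a^i}(g)+4\eta n_i+2\zeta.\tag{16}$$

Condition on the permutation, $b$, the sampling streams, and the learner's coins. This fixes Bob's sample and his list, while $\sigma$ remains uniform. We may assume that the list has size at most $W^3$. Let $\mathcal G$ contain the outputs of all transcripts whose examples come from Bob's sample or his list. This family is fixed by the conditioning, and $\ln|\mathcal G|=O(k\ell^2)$. By Step 2, $\hat g\in\mathcal G$ except with negligible overall probability.

For $g\in\mathcal G$, let $\mathcal A_i(g)$ be the set of sign vectors for block $i$ that make $\widetilde P_{\bar a^i}(g)$ at least its realized value. Write its density as $e^{-K_i(g)}$. The realized value is at most the average over $\mathcal A_i(g)$. Propositions 7 and 8 therefore give
$$\widetilde P_{\bar a^i}(g)-(1+1/T)\widetilde P_{b^i}(g)\le\Gamma(K_i(g))+4\zeta.\tag{17}$$

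For fixed $g$, the variables $K_i(g)$ are independent and satisfy $\Pr[K_i(g)\ge t]\le e^{-t}$. Hence $\mathbb Ee^{K_i(g)/2}\le2$. By Markov's inequality and a union bound, except with probability $e^{-\ell^2}$, all $g\in\mathcal G$ satisfy
$$\sum_iK_i(g)\le2\bigl(\ln|\mathcal G|+B+\ell^2\bigr)=O((k+r)\ell^2)\le rK_0/\ell^2.$$

If $r=1$, then every $K_i(g)\le K_0$, and $\sum_i\Gamma(K_i(g))=B\varepsilon$. If $p\ge1/(2\ell)$, then $1/T\le2\ell\eta$, and
$$\sum_i\Gamma(K_i(g))\le B\varepsilon+\frac r{T\ell^2}\le\frac{3r\eta}{\ell}.$$
In either case, (13), (16), and (17) imply (15).

*Step 5: locate the spike.* With $O(B\ell)$ further bits, the parties compute the scores
$$s_i=\min\{1,\ \widehat A_i(\hat g)_+/(4\eta)\}.$$
Considering separately $n_i=0$ and $n_i\ge1$ gives
$$\widehat A_i(\hat g)_+\le4\eta n_is_i+Z_i,\qquad s_i\le n_i+Z_i/(4\eta).$$
Together with (14) and (15), these inequalities yield
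$$\mathbb E\sum_in_is_i\ge r/40,\qquad \mathbb E\sum_is_i\le2r.$$

Give each coordinate the score of its block. The law of $(a,b)$ given the permutation depends only on the arrangement of the gaps. Coordinates with equal gaps therefore have equal expected scores. The original spike has expected score at least $1/40$. Every other original coordinate has expected score at most $2rM/n=O(1/\ell)$.

Repeat the experiment independently $O(\ell)$ times, and return the original coordinate with the largest average score. By Hoeffding's inequality, it is the spike with probability at least $9/10$. This search uses $O((k+r)\ell^3)$ bits, and we enforce that budget on all inputs.

*Step 6: solve the gap problem.* It remains to remove the assumption on the input. Replace $T$ in (E4) by this same value and note that its lower bound is proved on inputs of the restricted form used above. Specifically, the direct-sum argument of Bar-Yossef et al. (2004) embeds a single coordinate among coordinates whose gaps are at most one, and uses correctness only when the embedded gap is at most one or equals $T$. Thus (E4) holds for the promise problem in which either all gaps are at most one, or exactly one gap equals $T$ and all others are at most one.

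On such an input, run the search and exchange the two entries of the returned coordinate. This decides the promise problem with error at most $1/10$, using
$$O((k+r)\ell^3)=O(rK_0/\ell^2)$$
bits. But (E4) requires $\Omega(n/T^2)-O(\ell)=\Omega(r\ell K_0)$ bits, a contradiction. ∎

### C.4 Proofs of Theorems 3 and 1

*Two elementary bounds.* We first recall that some finite class of VC dimension at most $d$ has cost
$$\Omega\bigl((d+1/\varepsilon)/\ell\bigr).\tag{18}$$
At least one message is needed for any class that shatters a point. We may therefore assume that $d$ or $1/\varepsilon$ is large when proving the corresponding term.

For the first term, take all functions on $d$ points, and give Alice uniformly random labels on those points. For fixed coins, there are at most $(2d+2)^k$ outputs. Each has error at most $1/4$ on at most an $e^{-d/8}$ fraction of the labelings. Hence $k=\Omega(d/\ell)$.

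For the second term, we use the reduction of Kane et al. (2019). Take the singletons on $n=\lfloor1/(4\varepsilon)\rfloor$ points. Alice labels these points by $u\in\{0,1\}^n$, and Bob labels them by $v\in\{0,1\}^n$. If $u_j=v_j=1$ for some $j$, a singleton improves on the zero classifier by $1/n>\varepsilon$. Otherwise no classifier improves on it. A learner thus solves set disjointness with $O((k+1)\ln n)$ bits. That problem requires $\Omega(n)$ bits (Kalyanasundaram and Schnitger, 1992), which completes (18).

*Proof of Theorem 3.* If $\ell$ is bounded, (18) suffices. Otherwise put
$$T=\min\bigl\{\lfloor2^{d/2}\rfloor,\ \lfloor1/(\ell^3\varepsilon)\rfloor\bigr\}.$$
There are three cases.

- Suppose $T<\ell^5$. Then $2^{d/2}=O(\ell^5)$ or $1/\varepsilon=O(\ell^8)$. Thus $F(d,\varepsilon)=O(\ell^{16}(d+1/\varepsilon))$, and (18) suffices.
- Suppose $T\ge\ell^5$ and $d\le\ell^3$. Take $r=1$. The VC dimension is at most $d_0\le d$. Proposition 9 gives cost at least $T/(\varepsilon\ell^{12})=\Omega(F(d,\varepsilon)/\ell^{18})$.
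- Suppose $T\ge\ell^5$ and $d>\ell^3$. Then $T=\lfloor1/(\ell^3\varepsilon)\rfloor$, so $p\ge1/(2\ell)$. Take $r=\lfloor d/\ell^3\rfloor$. The VC dimension is at most $r\ell d_0\le d$. Proposition 9 gives cost $\Omega(d/(\varepsilon^2\ell^{18}))$. ∎

*Proof of Theorem 1.* Theorem 3 gives the lower bound. For the upper bound, each party can send an $(\varepsilon/2)$-approximation of its sample for the error sets of $\mathcal H$. Minimizing the weighted empirical error then shows that $R(d,\varepsilon)=O(d/\varepsilon^2)$.

If $2^{d/2}/\varepsilon<d/\varepsilon^2$, then $d=O(\ln(1/\varepsilon))$. Theorem 2 and the bound $d^*+1\le2^{d+1}$ give cost $(2^{d/2}/\varepsilon)\operatorname{polylog}(1/\varepsilon)$, as required. ∎
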